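# Stability of Linear Inequality Systems with an Arbitrary Exact Constraint Set under Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of an arbitrary function over the points of an arbitrary set $X\subset\mathbb R^n$ that satisfy $m$ linear inequalities, all of whose coefficients carry independent Gaussian errors of standard deviation $s$. Neither $X$ nor the objective is perturbed. We prove that, except with probability $C\kappa\varepsilon/(s\delta^2)$, the systems within distance $\varepsilon$ of the observed one are either all inconsistent, or have a common solution within angular distance $\delta$ of which each of their optimal values is attained or approached. Here $C$ is absolute, $\kappa=\sqrt{mn}$ if $m\le n$, and $\kappa=n\log^{3/2}(em/n)$ otherwise. For $n\ge9$ and $\delta\le1/12$, the bound has the optimal order if $m\le n$ or if $\delta$ is fixed. We also show that, for $n\ge2$, the largest possible probability of lying within $\varepsilon$ of ill-posedness has the exact order $\min\{1,K\varepsilon/s\}$, where $K=\min\{m^{1/2}n^{1/4},\,n\log^{3/2}(2m)\}$.

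Mathematics Subject Classification (2020): Primary: 90C31, 49K40; Secondary: 60D05, 90C11, 15A39.

Key words: Stability, exact constraint set, optimal set mapping, distance to ill-posedness, smoothed analysis.

## 1 Introduction

Let $X$ be a non-empty subset of $\mathbb R^n$, called the *exact constraint set*, and let

$$\sigma=\{a_i'x\ge b_i,\ i=1,\dots,m\}$$

be a linear system, identified with the list of vectors $u_i=(a_i,b_i)\in\mathbb R^{n+1}$. The space $\Theta$ of these systems carries the uniform distance $d(\sigma_1,\sigma)=\max_i\|u_i^1-u_i\|$, where the norm is Euclidean. We write $\mathcal F^X(\sigma)$ for the set of solutions of $\sigma$ in $X$, and $\Theta_c^X$ for the set of *consistent* systems, those with $\mathcal F^X(\sigma)\neq\emptyset$. For an objective $f:X\to\mathbb R$, the *optimal value* of $\sigma$ is the infimum of $f$ over $\mathcal F^X(\sigma)$.

Amaya, Bosch and Goberna [2], continuing [3], gave conditions for the closedness and the semicontinuity of $\mathcal F^X$, and proposed the optimal set and optimal value mappings as the next objects of study. Their conditions are qualitative, and many of them require $X$ to be open, convex or discrete. We ask how much stability is present when nothing is assumed about $X$ and $f$, but the data do contain measurement errors. As in the smoothed analysis of Spielman and Teng [18], we suppose that

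$$u_i=\bar u_i+s\,g_i,\qquad i=1,\dots,m, \tag{1}$$

where the *nominal* system $\bar\sigma=(\bar u_i)$ is arbitrary, $s>0$, and the $g_i$ are independent standard Gaussian vectors. The data $X$, $f$ and $\bar\sigma$ do not depend on the $g_i$. Any further perturbation of $\sigma$, such as rounding, may depend on them.

Since $X$ may be unbounded, we compare its points through the *angular distance*

$$\chi(x,y)=\|\hat x-\hat y\|,\qquad \hat x=\frac{(x,-1)}{\|(x,-1)\|}.$$

We call $\sigma$ *$(\varepsilon,\delta)$-stable* for $(X,f)$ if one of the following holds:

(i) every $\sigma_1$ with $d(\sigma_1,\sigma)\le\varepsilon$ is inconsistent;

(ii) some $\bar x\in X$ solves all these systems, and adding the constraint $\chi(x,\bar x)\le\delta$ changes the optimal value of none of them.

If $X$ is compact and $f$ is lower semicontinuous, (ii) says that each perturbed problem has an optimal solution within $\delta$ of $\bar x$. One cannot ask this of all optimal solutions, because $f$ may be constant.

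Our first main result (Theorem 7) is that, for every $X$, $f$, $\bar\sigma$, $\varepsilon>0$ and $0<\delta\le1$, the system (1) is $(\varepsilon,\delta)$-stable with probability at least

$$1-C\,\frac{\kappa\,\varepsilon}{s\,\delta^2},\qquad \kappa=\begin{cases}\sqrt{mn},& m\le n,\\ n\log^{3/2}(em/n),& m>n.\end{cases} \tag{2}$$

Thus errors in the constraints alone produce Hölder stability of order $1/2$, with a constant that is polynomial in $n$ and $\log m$. For $n\ge9$ and $\delta\le1/12$, Theorem 10 shows that (2) is optimal up to a constant when $m\le n$, and for all $m$ when $\delta$ is fixed. For $m>n$ and $\delta\to0$, our upper and lower bounds differ by a factor of order at most $\log^{3/2}(em/n)$.

The second main result (Theorem 11) concerns the *distance to ill-posedness* $\rho^X(\sigma)$, that is, the distance from $\sigma$ to the boundary of $\Theta_c^X$. For $n\ge2$, $m\ge1$ and $\varepsilon>0$, up to absolute constants,

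$$\sup_{X,\bar\sigma}\ \mathbb P\{\rho^X(\sigma)\le\varepsilon\}\asymp\min\Big\{1,\frac{K\varepsilon}{s}\Big\},\qquad K=\min\{m^{1/2}n^{1/4},\ n\log^{3/2}(2m)\}. \tag{3}$$

The case $m=1$ corresponds to the theorems of Ball [5] and Nazarov [14] on the Gaussian perimeter of convex sets.

Formulae for the distance to ill-posedness with $X=\mathbb R^n$ can be found in [8] and [9]. Dunagan, Spielman and Teng [11] analyzed it under Gaussian errors for convex conic exact constraints. In our notation, their bound for consistent systems is $4m(n+1)^{5/4}\varepsilon/s$. They use the Frobenius distance, which dominates $d$, so (3) improves this bound even in the convex case. Bürgisser and Amelunxen [7] obtained bounds polynomial in $m$ for a spherical error model. For centered Gaussian data and arbitrary bounded sets, Altschuler [1] proved concentration of the feasibility margin, an estimate in the opposite direction.

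The closest predecessors of (2) are the loser and feasibility gap estimates of Beier and Vöcking [6] for $X\subset\{0,1\}^n$, extended to bounded integer variables by Röglin and Vöcking [16]. They admit more general error densities, but rely on integrality and grow polynomially with the number of random constraints. Friedlander [12] gives sharp stability radii for random costs over 0-1 sets. The generic stability theorems of [10] assume semi-algebraic data and perturb the objective.

Our proof partitions $\Theta$ according to the optimal solution, and maps each cell injectively onto a set of systems where that solution is stable. For perturbations of the costs this idea appears in [19] and [12], where the cells are shifted rigidly. Shifting all the constraints would cost a factor $\sqrt m$, so for $m>n$ we move only the almost active ones. We count them by the symmetrization method of [20]. A related slack estimate, for a fixed basis of a linear program, is in [4].

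Section 2 fixes the notation and recalls the tools. Section 3 counts almost active constraints, and Section 4 derives a quadratic growth property. Sections 5 and 6 prove the two main results and their lower bounds. Section 7 draws conclusions for three models: linear programs ($P_1$), 0-1 programs with an arbitrary objective ($P_2$), and mixed-integer nonlinear programs over a compact set ($P_3$).

## 2 Preliminaries

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We put $[k]=\{1,\dots,k\}$ and $y_+=\max\{y,0\}$. A statement holds "with probability at least $p$" if it holds on a Borel event of probability at least $p$. Dividing all coefficients by $s$ preserves feasible sets, so **we take $s=1$ in all proofs**.

The *margins* of a point and of the set $X$ are

$$\mu_x(\sigma)=\min_i u_i'\hat x,\qquad \mu^X(\sigma)=\sup_{x\in X}\mu_x(\sigma).$$

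Both are 1-Lipschitz in $\sigma$, and $x$ solves $\sigma$ if and only if $\mu_x(\sigma)\ge0$.

**Lemma 1** *One has $\rho^X(\sigma)\ge|\mu^X(\sigma)|$, with equality if $\mu^X(\sigma)<0$.*

**Proof:** Systems with $\mu^X>0$ are consistent and those with $\mu^X<0$ are not. So $\mu^X$ vanishes on the boundary of $\Theta_c^X$, which gives the inequality. If $\mu^X(\sigma)<0$ and $x\in X$, adding $|\mu_x(\sigma)|\hat x$ to every $u_i$ gives a consistent system at distance $|\mu_x(\sigma)|$. The segment joining it to $\sigma$ meets the boundary. Now take the infimum over $x$. $\square$

The next result is a consequence of Ball's theorem [5]; see [11, Lemma 2.1.7]. For unbounded sets it follows by intersecting with large balls.

**Lemma 2** *Let $S\subset\mathbb R^k$ be closed and convex, and let $\zeta$ be Gaussian with covariance $\varsigma^2I_k$. The probability that $\zeta$ lies in $S$, within distance $\varepsilon$ of its boundary, is at most $4k^{1/4}\varepsilon/\varsigma$.*

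We also use the following case of Sauer's lemma [17].

**Lemma 3** *Closed half-spaces cut at most $(eM/(k+1))^{k+1}$ subsets out of $M\ge k+1$ points of $\mathbb R^k$.*

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put

$$\overline\Phi=1-\Phi,\qquad \psi=\phi/\overline\Phi,\qquad q=\Phi/\overline\Phi.$$

Both $\psi$ and $q$ are increasing bijections from $\mathbb R$ onto $]0,\infty[$. Moreover, $\psi(0)=\sqrt{2/\pi}$, $q(0)=1$ and $\psi(t)\ge t$. For $t\le0$ we have $\psi(t)/q(t)=\psi(-t)\ge\max\{1/2,|t|\}$ and $\log(e/q(t))\le C(1+t^2)$. Hence

$$q\le2\psi\quad\text{and}\quad\psi\ge c\,q\sqrt{\log(e/q)}\qquad\text{on }]-\infty,0]. \tag{4}$$

Finally, $\chi(x,y)$ is at least the sine of the angle between $\hat x$ and $\hat y$, so Lagrange's identity gives

$$\|x-y\|\le\sqrt{(1+\|x\|^2)(1+\|y\|^2)}\ \chi(x,y). \tag{5}$$

## 3 Almost active constraints

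In this section $m>n$, $\lambda=\sqrt{\log(em/n)}\ge1$, and $t\in\mathbb R$ is fixed. For a unit vector $z\in\mathbb R^{n+1}$, the constraints that are *violated* and *almost active* at level $t$ are indexed by

$$V(z)=\{i\mid u_i'z\le t\},\qquad A(z)=\{i\mid t<u_i'z\le t+1/\lambda\}.$$

**Proposition 4** *Let $Z$ be a finite set of unit vectors, and let*

$$\Xi=\max_{z\in Z,\ V(z)=\emptyset}\ \sum_{i\in A(z)}\big(2\lambda+(g_i'z)_+\big),$$

*with $\max\emptyset=0$. Then $\mathbb E\,\Xi\le Cn\lambda^3$.*

**Proof:** We first compare the expected sizes of $A(z)$ and $V(z)$. Let $\xi$ be normal with mean $\theta$ and variance 1. If $\theta\le3\lambda$ and $0<y\le1/\lambda$, then

$$\frac{\phi(y-\theta)}{\phi(y-\theta-1/\lambda)}=\exp\Big(\frac{\theta-y}{\lambda}+\frac1{2\lambda^2}\Big)\le e^4.$$

If $\theta>3\lambda$, then $\mathbb P\{\xi\le1/\lambda\}\le e^{-2\lambda^2}\le n/m$. In both cases,

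$$\mathbb P\{0<\xi\le1/\lambda\}\le e^4\,\mathbb P\{\xi\le0\}+n/m.$$

Summing over the constraints gives $\mathbb E|A(z)|\le e^4\,\mathbb E|V(z)|+n$. So, whenever $V(z)=\emptyset$,

$$|A(z)|\le\big(|A(z)|-2\mathbb E|A(z)|\big)+2e^4\big(\mathbb E|V(z)|-2|V(z)|\big)+2n. \tag{6}$$

Next we bound the two brackets uniformly in $z$. Let $(\tilde u_i)$ be an independent copy of $(u_i)$, with associated sets $\tilde A(z)$ and $\tilde V(z)$. By Jensen's inequality and symmetry, the expected maximum over $Z$ of each bracket is at most

$$\mathbb E\max_{z\in Z}\big(|S(z)|-2|\tilde S(z)|\big), \tag{7}$$

with $S=A$ or $S=V$.

Exchanging $u_i$ and $\tilde u_i$ by independent fair coins preserves their joint law. Fix the $2m$ points before the exchange. A slab is a difference of two half-spaces, so by Lemma 3 the vectors $z$ give at most $e^{Cn\lambda^2}$ membership patterns. For each pattern, the mean of $\exp\big((|S|-2|\tilde S|)/3\big)$ over the coins is a product of factors equal to $1$, $e^{-1/3}$ or $(e^{1/3}+e^{-2/3})/2$. None of them exceeds 1. Summing over the patterns and applying Jensen's inequality bounds (7) by $Cn\lambda^2$. By (6),

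$$\mathbb E\max_{z\in Z,\ V(z)=\emptyset}|A(z)|\le Cn\lambda^2. \tag{8}$$

It remains to control the Gaussian terms. Put

$$\Gamma=\max_{J\subset[m]}\Big(\Big\|\sum_{i\in J}g_i\Big\|-3\lambda(|J|+n)\Big)_+.$$

Let $|J|=j\ge1$ and $w>0$. By Gaussian concentration, except with probability $e^{-2\lambda^2(j+n)-w}$,

$$\Big\|\sum_{i\in J}g_i\Big\|\le\sqrt j\,\Big(\sqrt{n+1}+2\lambda\sqrt{j+n}+\sqrt{2w}\Big)\le3\lambda(j+n)+w.$$

Since $\binom mj\le(em/j)^j\le e^{\lambda^2(j+n)}$, a union bound gives $\mathbb P\{\Gamma>w\}\le e^{-w}$, and so $\mathbb E\Gamma\le1$. Taking $J=\{i\in A(z)\mid g_i'z>0\}$ shows that the sum defining $\Xi$ is at most $5\lambda(|A(z)|+n)+\Gamma$. The result follows from (8). $\square$

## 4 Quadratic growth

We begin with a finite list of candidates, to be thought of as ordered from best to worst.

**Proposition 5** *Let $z_1,\dots,z_N\in\mathbb R^{n+1}$ be unit vectors, $\mu_j=\min_iu_i'z_j$, $t\in\mathbb R$ and $h>0$. With probability at least $1-C\kappa h/s$, either $\mu_j\le t$ for all $j$, or some $j$ satisfies*

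$$\mu_j>t+h\quad\text{and}\quad\mu_l\le t+h-\frac h4\|z_l-z_j\|^2\ \text{ for all }l<j. \tag{9}$$

**Proof:** We may assume $\kappa h<1$. The sets

$$\Omega_0=\{\mu_l\le t\text{ for all }l\},\qquad\Omega_j=\{\mu_j>t,\ \mu_l\le t\text{ for all }l<j\},\quad j\in[N],$$

partition $\Theta$. Let $\Omega_j^*$ be the set where (9) holds. On $\Omega_j^*$, the index $j$ is the first one with margin above $t+h$. Hence $\Omega_0,\Omega_1^*,\dots,\Omega_N^*$ are disjoint, and it suffices to prove

$$\sum_{j=1}^N\mathbb P(\Omega_j^*)\ge\sum_{j=1}^N\mathbb P(\Omega_j)-C\kappa h. \tag{10}$$

We use injective maps $\Psi_j$ on $\Omega_j$ of the form $u_i\mapsto u_i+h_iz_j$, with $0\le h_i\le h$, which raise $\mu_j$ above $t+h$. Such a map raises any other $\mu_l$ by at most

$$h\,(z_l'z_j)_+\le h-\frac h4\|z_l-z_j\|^2.$$

Therefore $\Psi_j(\Omega_j)\subset\Omega_j^*$.

*Case 1: $m\le n$.* Take $h_i=h$ for all $i$. A change of variables gives

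$$\mathbb P(\Omega_j^*)\ge\mathbb E\Big[1_{\Omega_j}\exp\Big(-h\sum_ig_i'z_j-\frac{mh^2}2\Big)\Big]\ge\mathbb E\Big[1_{\Omega_j}\Big(1-h\Big\|\sum_ig_i\Big\|-\frac{mh^2}2\Big)\Big].$$

Since $\mathbb E\|\sum_ig_i\|\le\sqrt2\,\kappa$ and $mh^2\le\kappa h$, summing over $j$ yields (10).

*Case 2: $m>n$.* Now $\kappa=n\lambda^3$, so $\lambda h<1$. Take

$$h_i=h\big(1-\lambda(u_i'z_j-t)\big)_+.$$

The component of $u_i$ orthogonal to $z_j$ is unchanged. The coordinate $u_i'z_j$ undergoes an increasing piecewise linear bijection from $]t,\infty[$ onto $]t+h,\infty[$, with slope $1-\lambda h$ below $t+1/\lambda$ and slope 1 above. So $\Psi_j$ has the required form, and

$$\mathbb P(\Omega_j^*)\ge\mathbb E\Big[1_{\Omega_j}\prod_{i\in A(z_j)}(1-\lambda h)\exp\Big(-h_ig_i'z_j-\frac{h_i^2}2\Big)\Big].$$

Each exponential is at least $\exp(-h(g_i'z_j)_+-h^2/2)$, and $h/2\le\lambda$. Moreover, $V(z_j)=\emptyset$ on $\Omega_j$. The product is therefore at least $1-h\Xi$, with $\Xi$ as in Proposition 4 for $Z=\{z_1,\dots,z_N\}$. After summing over $j$, the total loss is at most $h\,\mathbb E\,\Xi\le C\kappa h$. $\square$

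The bound does not depend on $N$, and this lets us remove all assumptions on $X$ and $f$. Define

$$\vartheta_t(\sigma)=\inf\{f(x)\mid x\in X,\ \mu_x(\sigma)>t\}\in[-\infty,+\infty].$$

**Theorem 6** *Let $X$, $f$ and $\bar\sigma$ be arbitrary, $t\in\mathbb R$ and $h>0$. With probability at least $1-C\kappa h/s$, the system (1) satisfies one of the following:*

*(a) $\mu^X(\sigma)\le t-h$.*

*(b) There are a unit vector $z$ and points $x^\nu\in X$ such that $\mu_{x^\nu}(\sigma)>t$, $f(x^\nu)\to\vartheta_t(\sigma)$, $\hat x^\nu\to z$, and*

$$\mu_y(\sigma)\le t-\frac h4\|\hat y-z\|^2\quad\text{for all }y\in X\text{ with }f(y)<\vartheta_t(\sigma). \tag{11}$$

**Proof:** The graph of $f$ is separable. Choose finite sets $X_1\subset X_2\subset\dots\subset X$, with union $X_\infty$, such that $\{(x,f(x))\mid x\in X_\infty\}$ is dense in that graph. Order $X_\nu$ by nondecreasing values of $f$, and apply Proposition 5 to the vectors $\hat x$, $x\in X_\nu$, at level $t-h$. By the reverse Fatou lemma, its conclusion holds for infinitely many $\nu$ with probability at least $1-C\kappa h$. Fix $\sigma$ in this event.

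If the first alternative holds infinitely often, then $\mu_x\le t-h$ on $X_\infty$, and (a) follows by continuity.

Otherwise, along a subsequence, (9) selects a point $x^\nu$ that minimizes $f$ on $\{x\in X_\nu\mid\mu_x>t\}$. The condition $\mu_x>t$ is open in $x$, so density in the graph gives $f(x^\nu)\to\vartheta_t$. We may also assume $\hat x^\nu\to z$. A point $y\in X_\infty$ with $f(y)<\vartheta_t$ precedes $x^\nu$ for large $\nu$, so (9) gives (11) for $y$ in the limit. Any $y\in X$ with $f(y)<\vartheta_t$ is a limit of such points. $\square$

Suppose that $X$ is compact, $f$ is lower semicontinuous and $t=0$. Then (b) provides an optimal solution $x^*$ such that every better point $y\in X$ violates some constraint by at least $h\,\chi(y,x^*)^2/4$. This property takes the place of a second-order sufficient optimality condition.

## 5 Stability of the optimal solutions

**Theorem 7** *Let $X\subset\mathbb R^n$ be non-empty, $f:X\to\mathbb R$, $\bar\sigma\in\Theta$, $\varepsilon>0$ and $0<\delta\le1$. The system (1) is $(\varepsilon,\delta)$-stable for $(X,f)$ with probability at least $1-C\kappa\varepsilon/(s\delta^2)$.*

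**Proof:** Apply Theorem 6 with $t=\varepsilon$ and $h=32\varepsilon/\delta^2$. In case (a), $\mu^X(\sigma)<-\varepsilon$, so all systems within $\varepsilon$ of $\sigma$ are inconsistent.

In case (b), every $x^\nu$ solves all these systems. Discard finitely many terms so that $\|\hat x^\nu-z\|\le\delta/2$ for all $\nu$, and let $\bar x$ be one of the remaining ones. Let $d(\sigma_1,\sigma)\le\varepsilon$. The optimal value of $\sigma_1$ is at most $\vartheta_\varepsilon(\sigma)$. If the two are equal, $(x^\nu)$ is a minimizing sequence within $\delta$ of $\bar x$.

If the optimal value is smaller, consider any $y\in\mathcal F^X(\sigma_1)$ with $f(y)<\vartheta_\varepsilon(\sigma)$. Since $\mu_y(\sigma)\ge-\varepsilon$, (11) gives $\|\hat y-z\|^2\le8\varepsilon/h=\delta^2/4$. Hence $\chi(y,\bar x)\le\delta$. $\square$

**Corollary 8** *Let $X$ and $f$ be given.*

*(i) Suppose that $\chi(x,y)\ge\delta_X$ for all distinct $x,y\in X$, where $0<\delta_X\le2$. With probability at least $1-C\kappa\varepsilon/(s\delta_X^2)$, the systems within $\varepsilon$ of $\sigma$ are all inconsistent or have a common optimal solution.*

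*(ii) Lebesgue-almost every system is $(\varepsilon,\sqrt\varepsilon\log(1/\varepsilon))$-stable for all sufficiently small $\varepsilon$.*

**Proof:** For (i), take $\delta=\delta_X/2$. For (ii), apply the Borel–Cantelli lemma with $\varepsilon_j=2^{-j}$ and $\delta_j=j2^{-j/2}/4$. Stability persists when $\varepsilon$ decreases or $\delta$ increases, and the law of (1) has the same null sets as Lebesgue measure. $\square$

We turn to lower bounds. The examples here and in Section 6 use the following construction.

Split the variables as $x=(v,\eta y)$, where $\eta=R^{-2}$ and $R$ is a large integer. Unused coordinates are zero. An affine function $\ell_i(y)$ is also affine in $x$, so $\ell_i(y)\ge0$ is an admissible nominal constraint. For fixed noise and $\|y\|=O(R)$, its slack $a_i'x-b_i$ under (1) is

$$\ell_i(y)+\gamma_i(v)+o(1)\quad(R\to\infty),\qquad\gamma_i(v)=g_i'(v,0,-1). \tag{12}$$

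We use $rB^2\le m$ constraints, indexed by $(\alpha,j,l)\in[r]\times[B]\times[B]$. The remaining ones have the nominal form $0\ge-R$ and play no role in the limit. For a vector $J\in[B]^r$, we store $J_\alpha$ and $J_\alpha^2$ in $2r$ coordinates of $y$. The *switch* $R(J_\alpha-j)^2$ is then affine in $y$. Adding it to the constraint $(\alpha,j,l)$ makes that constraint inactive in the limit unless $j=J_\alpha$. If $B=1$, the switches vanish and need no coordinates.

For the rest of this section, $n\ge9$ and $k=\lfloor(n-1)/4\rfloor\ge2$.

**Lemma 9** *Let $r\le k$ and $rB^2\le m$. Let $\mathcal C$ be a finite set of unit vectors of $\mathbb R^k$ with mutual distances at least $3\delta$, and put*

$$H(v)=\frac1r\sum_{\alpha=1}^r\max_{j\in[B]}\min_{l\in[B]}\gamma_{\alpha jl}(v).$$

*Let $N\ge4$ and $\Delta>0$. Suppose that, with probability at least $1/2$, at least $N$ points of $\mathcal C$ satisfy $H(v)\ge\max_{\mathcal C}H-\Delta$. Then, for $s=1$ and each $\varepsilon>0$, there are a finite $X$, a linear $f$ and a nominal system for which $(\varepsilon,\delta)$-stability fails with probability at least $c\min\{1,\varepsilon\log N/\Delta\}$.*

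**Proof:** Put $w=4\Delta/\log N$. Independently of the noise, choose independent exponential variables $\beta(v)$, $v\in\mathcal C$, of mean $w/2$, and a uniform $t_0\in[0,w]$.

Fix a noise satisfying the hypothesis. For each of the $N$ points, $H(v)+\beta(v)$ exceeds $\max_{\mathcal C}H$ with probability at least $N^{-1/2}$. A binomial variable of mean $\sqrt N\ge2$ is at least 2 with probability at least $1/2$, so two or more points exceed the maximum with at least that probability. Given the set of such points, their excesses are independent exponentials of mean $w/2$. The two largest therefore differ by at most $w/2$ with probability $1-1/e>1/2$. In that case they give the same value of

$$\big\lfloor(H(v)+\beta(v)-t_0)/w\big\rfloor \tag{13}$$

with probability at least $1/2$. By Fubini's theorem, we can fix $\beta$ and $t_0$ so that (13) has at least two maximizers with probability at least $1/16$.

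Order the *labels* $(v,p)\in\mathcal C\times\mathbb Z$ by decreasing $p$. Break ties by a fixed order of $\mathcal C$ if $p$ is even, and by the reverse order if $p$ is odd. For $t\in\mathbb R$, let $v_t$ be the vector in the first label satisfying

$$H(v)+\beta(v)-pw-t\ge0. \tag{14}$$

Replacing $t_0$ by $t_0+w$ lowers every number (13) by one, which reverses the tie-breaking rule. Hence $\mathbb P\{v_{t_0}\ne v_{t_0+w}\}\ge1/16$. Dividing $[t_0,t_0+w]$ into $\lceil w/\varepsilon\rceil$ equal parts, we find $t_1<t_2\le t_1+\varepsilon$ with

$$\mathbb P\{v_{t_1}\ne v_{t_2}\}\ge\tfrac1{32}\min\{1,\varepsilon/w\}. \tag{15}$$

We now realize this by a linear system. Fix an integer $P$. For each label with $|p|\le P$, put in $X$ all the points $(v,\eta y)$ with

$$y=\big(y_0,(J_\alpha,J_\alpha^2,\theta_\alpha)_{\alpha\in[r]}\big).$$

Here $y_0$ is the position of the label in the order, $J\in[B]^r$, and the numbers $\theta_\alpha\in R^{-1}\mathbb Z\cap[-R,R]$ have average at least $pw-\beta(v)$. This takes $k+1+3r\le n$ coordinates. Let $f=y_0$, and let the nominal constraint $(\alpha,j,l)$ be

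$$R(J_\alpha-j)^2-\theta_\alpha-t_1\ge0.$$

Fix the noise and let $R\to\infty$. By (12), the maximum of the least slack over the points with a given label tends to the left side of (14) at $t=t_1$. Indeed, a minimum over $\alpha$ is at most the average, and equality is approached by choosing each $J_\alpha$ optimally and equalizing the $r$ terms through $\theta$.

Let $\sigma_1$ be obtained from $\sigma$ by adding $t_2-t_1$ to every $b_i$. Equality in (14) has probability zero at $t_1$ and at $t_2$. Choose first $P$ and then $R$ large. With probability arbitrarily close to 1, both systems are then consistent, and their optimal solutions have first blocks $v_{t_1}$ and $v_{t_2}$, respectively. Points with different first blocks are at angular distance at least $3\delta/\sqrt2-o(1)>2\delta$. Since $X$ is finite, (15) gives the result. $\square$

**Theorem 10** *Let $n\ge9$, $m\ge1$, $\varepsilon>0$ and $0<\delta\le1/12$. There are a finite set $X$, a linear objective and a nominal system for which (1) fails to be $(\varepsilon,\delta)$-stable with probability at least*

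$$c\min\Big\{1,\ \frac\varepsilon s\max\Big(\frac{\sqrt{n\min\{m,n\}}}{\delta^2},\ \kappa\Big)\Big\}.$$

**Proof:** For the first term, take $B=1$ and $r=\min\{m,k\}$. Let $\mathcal C$ be a maximal subset of the unit sphere with mutual distances at least $3\delta$. Up to a term independent of $v$, we have $H(v)=\zeta'v$, where $\zeta$ is centered Gaussian with covariance $I_k/r$. With probability at least $1/2$, $\|\zeta\|^2\le2k/r$.

Let $v_0=\zeta/\|\zeta\|$. Consider the cap around $v_0$, contained in a hemisphere, whose projection onto $v_0^\perp$ is the ball of radius $12\delta$. Its points lie within $17\delta$ of $v_0$. By maximality, the cap is covered by balls of radius $3\delta$ centered at points of $\mathcal C$ within $20\delta$ of $v_0$. Projecting and comparing volumes shows that there are at least $4^{k-1}$ such points. Each satisfies $\zeta'v\ge\|\zeta\|(1-200\delta^2)$. Thus Lemma 9 applies with

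$$N=4^{k-1},\qquad\Delta=200\delta^2\sqrt{2k/r},$$

and $\log N/\Delta\ge c\sqrt{n\min\{m,n\}}/\delta^2$.

The second term matters only if $m>n$. Take $r=k$ and $B=\lfloor\sqrt{m/k}\rfloor\ge2$. Let $\mathcal C$ consist of $N=4^{k-1}$ unit vectors with mutual distances at least $1/4$. The preceding count, with $\delta=1/12$, shows that they exist. For each $v$, the variable $H(v)/\sqrt2$ is the average of $k$ independent copies of a variable $Y$ with density

$$p=B^2\big(1-\overline\Phi^{\,B}\big)^{B-1}\overline\Phi^{\,B-1}\phi.$$

This density is log-concave, because $1-\overline\Phi^{\,B}$ is the distribution function of the log-concave density $B\overline\Phi^{\,B-1}\phi$. At the point where $\overline\Phi^{\,B}=1/B$, we have

$$p\ge B\psi/e,\qquad q=B^{1/B}-1\in[(\log B)/B,\,1].$$

By (4), the maximum $M=p(y^*)$ of the density satisfies $M\ge c\log^{3/2}B$.

Unimodality gives $p(y)|y-y^*|\le1$, so $p\le M/e$ at distance $e/M$ from $y^*$. By log-concavity, $p(y)\le M\exp(1-M|y-y^*|/e)$ for all $y$. Hence $\mathbb E\exp(c_0M|Y-y^*|)\le2$ for an absolute $c_0>0$, and

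$$\mathbb P\Big\{\big|H(v)/\sqrt2-y^*\big|>\frac3{c_0M}\Big\}\le(2e^{-3})^k.$$

By a union bound, with probability at least $1/2$ all the values of $H$ on $\mathcal C$ lie within $\Delta=C/M$ of each other. Lemma 9 applies again, with $\log N/\Delta\ge ck\log^{3/2}B\ge c\kappa$. $\square$

## 6 Distance to ill-posedness

When only consistency is at stake, the factor $\kappa$ can be lowered, and the resulting order is exact.

**Theorem 11** *Let $K$ be as in (3) and $\varepsilon>0$. For every non-empty $X\subset\mathbb R^n$ and every nominal system,*

$$\mathbb P\{\rho^X(\sigma)\le\varepsilon\}\le\mathbb P\{|\mu^X(\sigma)|\le\varepsilon\}\le CK\varepsilon/s. \tag{16}$$

*Conversely, if $n\ge2$, there are a finite set $X$ and a nominal system such that $\mathbb P\{\rho^X(\sigma)\le\varepsilon\}\ge c\min\{1,K\varepsilon/s\}$.*

**Proof:** The first inequality is Lemma 1. Theorem 6, with $t=\varepsilon$ and $h=3\varepsilon$, bounds the middle term by $C\kappa\varepsilon\le Cn\log^{3/2}(2m)\,\varepsilon$.

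For the other half of $K$ we condition on the deviations $g_i-\bar g$, where $\bar g=\frac1m\sum_ig_i$, as is done for convex hulls in [13]. The vector $\bar g$ is independent of them and has covariance $I_{n+1}/m$. We have

$$\mu^X=\sup_{x\in X}\Big(\bar g'\hat x+\min_i(\bar u_i+g_i-\bar g)'\hat x\Big),$$

so the set $S$ of values of $\bar g$ for which $\mu^X\le\varepsilon$ is closed and convex. If $|\mu^X|\le\varepsilon$, then $\bar g\in S$, while $\bar g+3\varepsilon\hat x\notin S$ for some $x\in X$. Lemma 2 bounds the probability of this by $12\,m^{1/2}(n+1)^{1/4}\varepsilon$. This proves (16).

For the converse we choose $X$ at random, as Nazarov [14] does with the facets of a polytope. Let $k=\lfloor(n+1)/3\rfloor$. Below we select $t\in\mathbb R$ and integers $r,B$ such that $rB^2\le m$, and $r=k$ if $B>1$. To each $\omega=(v,J)\in\{-1,1\}^{k-1}\times[B]^r$ we attach

$$G_\omega=k^{-1/2}\min_{\alpha\in[r],\,l\in[B]}\gamma_{\alpha,J_\alpha,l}(v).$$

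This is a minimum of $rB$ independent standard normal variables. Put

$$p=\mathbb P\{G_\omega\ge t\}=\overline\Phi(t)^{rB},\qquad D=rB\,\psi(t).$$

For standard normal variables $\xi,\tilde\xi$ that are jointly Gaussian with correlation $\tau$, let $Q(\tau)=\mathbb P\{\xi\ge t,\tilde\xi\ge t\}/\overline\Phi(t)^2$. If $\omega$ and $\tilde\omega$ are independent and uniform, then

$$\Lambda:=p^{-2}\,\mathbb P\{G_\omega\ge t,\ G_{\tilde\omega}\ge t\}=\mathbb E\Big(1+\frac{Q(\tau)^B-1}B\Big)^r,\qquad\tau=\frac{1+v'\tilde v}k.$$

We claim that the parameters can be chosen so that

$$\Lambda\le C\quad\text{and}\quad D\ge cK. \tag{17}$$

Assume (17). Draw $N=\lceil1/p\rceil$ independent uniform elements $\omega$, and let $G^*$ be the largest $G_\omega$ among them. The number of draws with $G_\omega\ge t$ has mean $Np\in[1,2]$ and second moment at most $Np+(Np)^2\Lambda$. By the Cauchy–Schwarz inequality, we can fix the draws so that $\mathbb P\{G^*\ge t\}\ge1/(1+\Lambda)$. Since $\psi$ is increasing, a union bound gives $\mathbb P\{G^*\ge t+w\}\le2e^{-Dw}$ for $w>0$. With $w=\log(4+4\Lambda)/D$, it follows that $G^*\in[t,t+w]$ with probability at least $c$. So some $t_1$ satisfies

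$$\mathbb P\{t_1-\varepsilon<G^*<t_1\}\ge c\min\{1,D\varepsilon\}.$$

Let $X$ consist of the points $(v,\eta y)$ corresponding to the draws, where $y$ stores the switch coordinates. This takes at most $3k-1\le n$ coordinates. Take the nominal constraints $R(J_\alpha-j)^2-\sqrt k\,t_1\ge0$. By (12), $\mu^X\to G^*-t_1$ as $R\to\infty$. Fatou's lemma and the equality case of Lemma 1 give the lower bound for large $R$.

It remains to prove (17). We write $\psi$ and $q$ for $\psi(t)$ and $q(t)$. Since $k\tau-1$ is a sum of $k-1$ independent signs, Hoeffding's inequality shows that $W=\sqrt k\,\tau$ satisfies

$$\mathbb E\exp(3|W|+W^2/4)\le C. \tag{18}$$

The Hermite expansion of the indicator of $[t,\infty[$ shows that $Q$ is a power series with nonnegative coefficients, and that $Q(0)=1$, $Q'(0)=\psi^2$ and $Q(1)=1+q$. The coefficients of $Q^B$ are nonnegative too, so

$$Q(\tau)^B\le1+B\psi^2\tau+\big((1+q)^B-1\big)\tau^2\qquad(|\tau|\le1).$$

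Together with (18), this gives $\Lambda\le C$ whenever

$$r\psi^2\le\sqrt k\quad\text{and}\quad\frac rB\big((1+q)^B-1\big)\le\frac k4. \tag{19}$$

*Case 1: $m\le\sqrt k$.* Take $B=1$, $r=m$ and $\psi=k^{1/4}m^{-1/2}\ge1$. Then $0<t\le\psi$ and $D=m^{1/2}k^{1/4}$. Here we bound $\Lambda$ directly. Plackett's formula [15] reads

$$Q'(\tau)=\psi^2(1-\tau^2)^{-1/2}\exp\big(t^2\tau/(1+\tau)\big).$$

Hence $Q(\tau)\le1$ for $\tau\le0$, while $Q(\tau)\le1+2\psi^2\tau e^{\psi^2\tau}\le e^{3\psi^2\tau}$ for $\tau\ge0$. Thus $\Lambda\le\mathbb Ee^{3|W|}\le C$.

*Case 2: $\sqrt k<m\le k^{3/2}$.* Take $B=1$, $r=m$ and $\psi=k^{1/4}m^{-1/2}/8$. Then $t<0$, and (4) gives $mq\le2m\psi\le k/4$. So (19) holds, and $D=m^{1/2}k^{1/4}/8$.

*Case 3: $m>k^{3/2}$.* Take $r=k$ and $B=\lfloor\sqrt{m/k}\rfloor$. Let $t$ be the largest number such that

$$\psi\le k^{-1/4}\quad\text{and}\quad q\le B^{-1}\log(1+B/4).$$

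Then (19) holds, $t<0$, and one of these two conditions is an equality. If it is the first, then $D=Bk^{3/4}\ge m^{1/2}k^{1/4}/2$. If it is the second, then $q\le1/(2\sqrt B)$, and (4) gives $D\ge ck\log^{3/2}(2B)$. Since $2B\ge\max\{2,m^{1/6}\}$, this is at least $ck\log^{3/2}(2m)$.

As $k\ge n/4$, (17) holds in all three cases. $\square$

Lower and upper semicontinuity of $\mathcal F^X$ ask that meeting an open set, and missing a closed set, persist under small perturbations. Because $X$ is arbitrary in (16), both properties have the following quantitative form.

**Corollary 12** *Fix $X$ and $U\subset\mathbb R^n$. With probability at least $1-CK\varepsilon/s$, the sets $\mathcal F^X(\sigma_1)$ with $d(\sigma_1,\sigma)\le\varepsilon$ either all miss $U$ or have a common point in $U$.*

**Proof:** If $X\cap U\ne\emptyset$, apply (16) to $X\cap U$. $\square$

Unlike the results of [2], ours exclude perturbed equations. The next example shows that this is unavoidable for arbitrary $X$.

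**Example 13** *Let $X=\mathbb Z^n$ with $n\ge2$, and consider a single equation $a'x=b$. The consistent equations form a countable union of hyperplanes in the parameter space, so they have empty interior. They are also dense, because $a'\mathbb Z^n$ is dense in $\mathbb R$ when $a_1/a_2$ is irrational. Thus every such equation is ill-posed.*

## 7 Conclusions

Independent Gaussian errors in the coefficients of finitely many linear inequalities make consistency and optimal solutions stable with high probability, whatever the exact constraint set and the objective. Equations and other constraints that are known exactly can be included in $X$. If perturbations are measured with the coefficientwise maximum norm of [2], all the upper bounds hold with $\varepsilon$ replaced by $\sqrt{n+1}\,\varepsilon$.

Let $0<p<1$. For the models of Section 1, each of the following holds with probability at least $1-p$.

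- In $P_1$, where $X=\mathbb R^n$ or $X=\mathbb R^n_+$, the distance to ill-posedness is at least $cps/K$ (Theorem 11).

- In $P_2$, where $X\subset\{0,1\}^n$, the systems within $cps/(n\kappa)$ of $\sigma$ are all inconsistent or share an optimal solution. Indeed, for distinct $x,y\in X$ with $\|x\|\le\|y\|$, we have $1+x'y\le\min\{1+\|x\|^2,\|y\|^2\}$. Hence $(\hat x'\hat y)^2\le n/(n+1)$, and Corollary 8 applies with $\delta_X^2=1/(n+1)$. In particular, the number of binary places needed in the data depends on $m$ only through a term $O(\log\log(4m))$.

- In $P_3$, let $X$ be compact and contained in the ball of radius $R$ about the origin, let $f$ be lower semicontinuous, and fix $\varepsilon\le cps/\kappa$. The systems within $\varepsilon$ of $\sigma$ are all inconsistent, or each has an optimal solution within Euclidean distance $C(1+R^2)\sqrt{\kappa\varepsilon/(ps)}$ of one common feasible point (Theorem 7 and (5)).

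We leave open the exact logarithmic factor in Theorem 7 when $m/n\to\infty$ and $\delta\to0$ simultaneously.
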